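# Supported Efficient Points of Sampled Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a probabilistic constraint whose $m$-dimensional right hand side is replaced by $N$ independent scenarios, with $m\ge2$ and the probability level $p$ fixed. The distribution is nondegenerate normal or, more generally, satisfies a smoothness and a curvature condition. A bounded part of the frontier then carries on average order $N^{m-1}$ p-efficient points. We prove that only order $N^{(m-1)/3}$ of them can be generated by the linear subproblem of efficient point methods. This limits the feasible solutions recovered from generated points. Suppose that the constraint is binding and strictly feasible, and that its left hand side spans an affine space of dimension $r<m$. Then, after any number of iterations, these solutions miss the sampled optimal value by at least order $N^{-2(m-1)/(3(2m-r-1))}$ in probability. The exponent is best possible for this class of problems, and the loss exceeds the sampling error when $r\le 2m/3$. The duality gap, in contrast, is $O((\ln N/N)^{2/3})$ with high probability.

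**Keywords:** Stochastic Programming, Probabilistic Constraints, p-Efficient Points, Random Polyhedra, Lower Bounds

## 1 Introduction

Let $Y$ be a random vector in $\mathbb R^m$, $m\ge2$, with distribution function $F$, and let $p\in(0,1)$. Given concave functions $f,g_1,\dots,g_m$ on $\mathbb R^n$ and a compact convex set $\mathcal D$, we study the problem

$$\max f(x)\quad\text{subject to}\quad F(g(x))\ge p,\quad x\in\mathcal D. \tag{1}$$

In computations, $F$ is often replaced by the empirical distribution function $F_N$ of independent scenarios $Y^1,\dots,Y^N$. With $\mathcal Z_N=\{z:F_N(z)\ge p\}$, this gives the *sampled problem*

$$\max f(x)\quad\text{subject to}\quad g(x)\in\mathcal Z_N,\quad x\in\mathcal D. \tag{2}$$

The minimal elements of $\mathcal Z_N$ are its *p-efficient points*, a notion due to Prékopa [12].

Dentcheva, Lai and Ruszczyński [3] give two methods for the *convex hull problem*, in which $\mathcal Z_N$ is replaced by $\operatorname{co}\mathcal Z_N$. Both generate p-efficient points from subproblems of the form

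$$\min\{\langle u,z\rangle: z\in\mathcal Z_N\},\qquad u\ge0. \tag{3}$$

A feasible solution of (2) is then recovered by computing, for generated points $v$,

$$\phi(v)=\max\{f(x): g(x)\ge v,\ x\in\mathcal D\},\qquad \max\emptyset=-\infty. \tag{4}$$

The outcome is called nearly optimal in [3], without an estimate. We determine how good it can be for fixed $m$ and $p$, under the two conditions on the distribution stated in Section 2.

In Section 3 we show that, on a bounded part of the frontier, the expected number of extreme points of $\operatorname{co}\mathcal Z_N$ has the exact order $N^{(m-1)/3}$. Sections 4 and 5 concern problems with a binding, strictly feasible constraint. Their duality gap is $O((\ln N/N)^{2/3})$ with high probability. If $g(\mathcal D)$ spans an affine space of dimension $r<m$, however, recovery by (4) loses at least order $N^{-\alpha}$ in probability, where

$$\alpha=\frac{2(m-1)}{3(2m-r-1)}\in\Big[\frac13,\frac23\Big). \tag{5}$$

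This holds for every choice of nonzero multipliers in (3). The order is attained by every such problem when $r=1$. For each $r<m$ it is attained, with probability bounded away from zero, by a randomly drawn linear problem.

For enumeration and generation of p-efficient points see [5, 13], and for later regularized methods see [1, 4]. Sampling errors in (2) are studied in [7, 10]. The closest results known to us are one-dimensional: monotone estimators obtained from convex minorants or concave majorants have about $N^{1/3}$ pieces [6, 11]. We know of no earlier determination of the order of the number of extreme p-efficient points of a sample, or of the recovery loss. Our oscillation estimates follow Kim and Pollard [9], and the upper bound on the duality gap is an analogue of a theorem of Kiefer and Wolfowitz [8]. The main new step is a deformation of the scenarios which turns a solution of (3) for an unknown multiplier into a local minimum for a prescribed one. We combine it with an average over shifted windows, a device used for maxima of stationary processes in [14].

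## 2 p-Efficient Points of a Sample

We write $|\cdot|$ for the maximum norm, $Q(b,R)=\{z:|z-b|\le R\}$, $|x|_*=\min(|x|,1)$ and $\mathbf 1=(1,\dots,1)$. We set

$$h=N^{-1/3},\qquad \delta_N=(\ln N/N)^{2/3},\qquad \xi=F_N-F,\qquad \|\xi\|=\sup_z|\xi(z)|.$$

Throughout, $B\subset\mathbb R^m$ is a fixed compact set and $N$ is sufficiently large. Positive constants $c,C$ may change from line to line. They may depend on the distribution, $p$, $B$ and the data of (1), but not on $N$.

**Smoothness Condition.** *The vector $Y$ has a positive $C^1$ density $\rho$, and $F$ is of class $C^2$. Moreover, with $\omega(y)=1+\sup_{|x|\le1}\|\nabla\ln\rho(y+x)\|_1$, there is $\gamma_0>0$ such that the integrals of $e^{\gamma_0\omega}\rho$ over the hyperplanes $\{y_i=s\}$ are locally bounded in $s$.*

**Curvature Condition.** *The Hessian of $\ln F$ is negative definite everywhere.*

The Smoothness Condition is assumed in the whole paper. It implies that all partial derivatives $\partial_iF$ are positive. Since $F$ is continuous,

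$$|F(w)-p|\le\|\xi\|\quad\text{for every boundary point } w \text{ of }\mathcal Z_N. \tag{6}$$

The Curvature Condition, when assumed, gives

$$\ln F(w)\le\ln F(b)+\langle\nabla\ln F(b),w-b\rangle-c|w-b|_*^2,\qquad b\in B,\ w\in\mathbb R^m. \tag{7}$$

**Lemma 2.1** *Every nondegenerate normal distribution satisfies both conditions.*

**Proof:** The first condition holds because $\omega$ grows linearly. Let $\Sigma$ be the covariance matrix, let $a\ne0$, and put $\chi_0(y)=\langle\Sigma^{-1}a,y\rangle$. With moments taken under the conditional law of $Y$ given $Y\le z$, differentiation gives

$$\langle a,\nabla^2\ln F(z)a\rangle=\operatorname{Var}\chi_0-\langle a,\Sigma^{-1}a\rangle.$$

The Brascamp–Lieb inequality [2] for this law, $\operatorname{Var}\chi\le\mathbb E\langle\Sigma\nabla\chi,\nabla\chi\rangle$, shows that the right hand side is nonpositive. If it vanished, varying $\chi_0$ would give $\operatorname{Cov}(\chi_0,\chi)=\mathbb E\langle a,\nabla\chi\rangle$ for all test functions $\chi$. The distributional derivative of the conditional density in the direction $a$ would then be a function. This is impossible, because the density jumps across a face $y_i=z_i$ with $a_i\neq0$. □

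**Proposition 2.2** *There are at most $N^{m-1}$ p-efficient points. If the interior of $B$ meets $\{F=p\}$, their expected number in $B$ is at least $cN^{m-1}$.*

**Proof:** Each coordinate of a p-efficient point is the corresponding coordinate of a scenario, and the first $m-1$ coordinates determine the last.

For the lower bound, take distinct indices $j_1,\dots,j_m$ and put $z_i=Y_i^{j_i}$. The point $z$ is p-efficient if these $m$ scenarios and exactly $\lceil pN\rceil-m$ others lie below it. Almost surely, different tuples give different points. Since $\rho$ is positive and continuous, the expected number of such points in $B$ is at least

$$cN^m\int_B\mathbb P\big[\operatorname{Bin}(N-m,F(z))=\lceil pN\rceil-m\big]\,dz.$$

The integrand is at least $cN^{-1/2}$ on $B\cap\{|F-p|\le N^{-1/2}\}$, a set of volume at least $cN^{-1/2}$. □

For specially chosen scenarios, order $N^{m-1}$ of the points can be extreme. Let $s=\lfloor\min(p,1-p)N/m\rfloor$. Place one scenario at each $j^2e_i$ with $1\le j\le s$, place $\lceil pN\rceil-s$ at the origin, and place the rest at $s^2\mathbf 1$. For positive integers with $\sum j_i=s$, the Cauchy–Schwarz inequality shows that $(j_1^2,\dots,j_m^2)$ is the unique solution of (3) with $u_i=1/j_i$.

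To treat random scenarios we need two standard estimates. A *bracket* is the set of functions lying between two given functions. Its *width* is the $L_2$ distance between these two under the law of $Y$.

**Lemma 2.3** *Let $\mathcal F$ be a class of functions with $|\chi|\le G$ for all $\chi\in\mathcal F$, and let $\mathbb EG^2\le\sigma^2$. Suppose that for each $\eta\in(0,1)$ the class is covered by $(C/\eta)^C$ brackets of width $\eta\sigma$. Put $\bar G=G+\mathbb EG$ and $W=\sup_{\chi\in\mathcal F}|\sum_j(\chi(Y^j)-\mathbb E\chi)|$. Then for all $\lambda>0$,*

$$\ln\mathbb Ee^{\lambda W}\le C\lambda\sigma\sqrt N+\lambda^2N\,\mathbb E\big[\bar G^2e^{\lambda\bar G}\big].$$

**Proof:** The bracketing maximal inequality [15, Thm. 2.14.2] gives $\mathbb EW\le C\sigma\sqrt N$. Following Yurinskii [16], write $W-\mathbb EW$ as a sum of martingale differences by revealing the scenarios one at a time. The $j$th difference is bounded in absolute value by $\bar G(Y^j)$. It remains to apply $e^x\le1+x+x^2e^{|x|}$ to each of them. □

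Apply the lemma to $1_{\{y\le w\}}-1_{\{y\le b\}}$ for $w\in Q(b,R)$, where $b\in B$ and $R\le1$. Here $G$ is the indicator of a union of $m$ slabs, $\sigma^2=CR$, and a grid provides the brackets. Taking $\lambda=\sqrt{t/(NR)}$, we obtain

$$\mathbb P\Big[\sup_{w\in Q(b,R)}|\xi(w)-\xi(b)|>C\sqrt{tR/N}\Big]\le e^{-t},\qquad 1\le t\le NR. \tag{8}$$

The class of all orthants, with a grid of marginal quantiles, gives in the same way

$$\mathbb P\big[\|\xi\|>C\sqrt{t/N}\big]\le e^{-t},\qquad t\ge1. \tag{9}$$

**Lemma 2.4** *Let $b\in B$ and $1\le s\le\sqrt N$. With probability at least $1-3e^{-s}$ we have $\|\xi\|\le C\sqrt{s/N}$ and*

$$|\xi(w)-\xi(b)|\le\theta|w-b|_*^2+C_\theta(s/N)^{2/3}\quad\text{for all } w\in\mathbb R^m,\ \theta>0.$$

**Proof:** Use (9) with $t=s$, and (8) with $R_j=2^jh\le1$ and $t=s+j$ for $j\ge0$. By Young's inequality, the bound in (8) satisfies

$$Ch^2\sqrt{(s+j)2^j}\le\tfrac\theta8R_j^2+C_\theta s^{2/3}h^2.$$

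If $|w-b|<1/2$, take the first $R_j\ge|w-b|$, so that $R_j\le2|w-b|+h$. Otherwise use $2\|\xi\|\le\theta/4+C_\theta(s/N)^{2/3}$. □

Let us apply this with $s=C\ln N$ at all points of an $h$-net of $B$. We obtain an event $\Omega_N$, of probability at least $1-N^{-m}$, on which $\|\xi\|\le C\sqrt{\ln N/N}$ and

$$|\xi(w)-\xi(z)|\le\theta|w-z|_*^2+C_\theta\delta_N,\qquad z\in B,\ w\in\mathbb R^m,\ \theta>0. \tag{10}$$

## 3 Supported Points

Let $S=\{u\in\mathbb R^m_+:\sum_iu_i=1\}$.

**Definition 3.1** *A p-efficient point $v$ is* locally supported *if it minimizes $\langle u,\cdot\rangle$ over $\mathcal Z_N\cap Q(v,2h)$ for some $u\in S$. The set of these points is denoted by $\mathcal V_N$.*

The set $\mathcal V_N$ contains every p-efficient solution of (3) with $u\ne0$. It therefore contains all extreme points of $\operatorname{co}\mathcal Z_N$, which are p-efficient by [3, Prop. 2.7].

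For $b\in B$ define $\bar u(b)=\nabla F(b)/\|\nabla F(b)\|_1$ and

$$K(b)=1+h^{-2}\sup_{w,w'\in Q(b,2h)}\big|F_N(w')-F_N(w)-\langle\nabla F(b),w'-w\rangle\big|.$$

We always have $K(b)\le Ch^{-2}$. Together with Lemma 2.4 and Taylor's formula, this shows that each moment of $K(b)$ is bounded uniformly in $b$ and $N$. On $\Omega_N$ we have $K(b)\le C(\ln N)^{2/3}$.

**Lemma 3.2** *Let $v\in\mathcal Z_N\cap Q(b,h)$ and $u\in S$. If $\langle u,v\rangle\le\langle u,w\rangle+h^2$ for all $w\in\mathcal Z_N\cap Q(v,h/2)$, then $|u-\bar u(b)|\le CK(b)h$.*

**Proof:** Write $\bar u=\bar u(b)$ and $K'=K(b)/\|\nabla F(b)\|_1$. The assertion is trivial unless $K'h\le1/4$. In that case the vectors

$$d=\pm\tfrac h4(e_i-\bar u_i\mathbf 1)+K'h^2\mathbf 1$$

satisfy $|d|\le h/2$ and $\langle\nabla F(b),d\rangle=K(b)h^2$. Hence $F_N(v+d)\ge F_N(v)\ge p$, and so $\langle u,d\rangle\ge-h^2$. The two signs give $|u_i-\bar u_i|\le4(K'+1)h$. □

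Put $\beta=\frac12\min_{b\in B}\min_i\bar u_i(b)$ and $\kappa=6/\beta$. Fix $b\in B$ and $0<\varepsilon\le h/(2\kappa)$. Let $A(b,\varepsilon)$ be the event that $\Omega_N$ occurs and that some $v\in\mathcal Z_N\cap Q(b,\varepsilon)$ and $u\in S$ satisfy

$$\langle u,v\rangle\le\langle u,w\rangle+\varepsilon h\quad\text{for all } w\in\mathcal Z_N\cap Q(v,2h). \tag{11}$$

By Lemma 3.2, such a vector $u$ belongs to $S_\beta=\{u\in S:u\ge\beta\mathbf 1\}$. Let $\mathcal A$ be a maximal $h$-separated subset of $S_\beta$ in the norm $\|\cdot\|_1$.

For a configuration $X$ of $N$ points, let $\mathcal Z(X)$ be the set where its empirical distribution function is at least $p$. For $a\in\mathcal A$, let $M_a$ be the set of configurations for which $\mathcal Z(X)\cap Q(0,h)$ is nonempty and all minimizers of $\langle a,\cdot\rangle$ over it lie in $Q(0,\kappa\varepsilon)$. We denote the sample by $\mathbf Y$.

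We deform the scenarios by applying to every coordinate the increasing bijection

$$\tau(s)=s+\frac{2h}\beta\max\big(0,\min(|s|,4h-|s|)\big).$$

It is the identity outside $(-4h,4h)$, and $\frac23|s|\le|\tau(s)|\le\frac43|s|$.

**Lemma 3.3** *On $A(b,\varepsilon)$ we have $\tau(\mathbf Y-b)\in M_a$ for some $a\in\mathcal A$.*

**Proof:** Translate so that $b=0$. Since $\tau$ preserves the order in each coordinate, $\mathcal Z(\tau\mathbf Y)=\tau(\mathcal Z_N)$. Take $v,u$ from (11), and $a\in\mathcal A$ with $\|a-u\|_1\le h$. Then $\tau v\in Q(0,h)$. If $w\in\mathcal Z_N$ and $|\tau w|\le h$, then $|w|\le3h/2$, and

$$\begin{aligned}\langle a,\tau w-\tau v\rangle&=\langle u,w-v\rangle+\langle a-u,w-v\rangle+\frac{2h}\beta\sum_ia_i(|w_i|-|v_i|)\\&\ge-\varepsilon h-h(|w|+\varepsilon)+2h|w|-\frac{2h\varepsilon}\beta\\&\ge h\Big(|w|-\frac{4\varepsilon}\beta\Big).\end{aligned}$$

Thus $\tau w$ can be a minimizer only if $|w|\le4\varepsilon/\beta$, which implies $|\tau w|\le\kappa\varepsilon$. □

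Next we compare the deformed sample seen from $b$ with the original sample seen from a point of the set

$$U=\{z\in Q(b,h/4): |F(z)-F(b)|\le N^{-1/2}\}.$$

**Lemma 3.4** *There is a function $W$ of the sample, with $\mathbb Ee^{3W}\le C$, such that for all $z\in U$ and $a\in\mathcal A$,*

$$\mathbb P[\tau(\mathbf Y-b)\in M_a]\le\mathbb E\big[e^W1_{\{\mathbf Y-z\in M_a\}}\big].$$

**Proof:** Divide $\mathbb R^m$ into regions $\mathcal R_-,\mathcal R_0,\mathcal R_+$, according to whether $\max_ix_i$ is below $-4h$, in $[-4h,4h]$, or above $4h$. The map $\tau$ preserves each region. Moving a point within $\mathcal R_-$ or within $\mathcal R_+$ does not change $\mathcal Z(X)\cap Q(0,h)$, and so it does not affect membership in $M_a$.

Define

$$l_z(y)=\begin{cases}\displaystyle\ln\frac{\rho(b+\tau^{-1}(y-z))}{\rho(y)}+\sum_i\ln(\tau^{-1})'(y_i-z_i),& y-z\in\mathcal R_0,\\[2ex]\displaystyle\ln\frac{\mathbb P[Y-b\in\mathcal R_\pm]}{\mathbb P[Y-z\in\mathcal R_\pm]},& y-z\in\mathcal R_\pm.\end{cases}$$

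This is the log-likelihood ratio of $\tau(Y-b)$ to $Y-z$ when each of $\mathcal R_\pm$ is collapsed to a point. Consequently,

$$\mathbb P[\tau(\mathbf Y-b)\in M_a]=\mathbb E\Big[\exp\Big(\sum_jl_z(Y^j)\Big)1_{\{\mathbf Y-z\in M_a\}}\Big].$$

Since $\mathbb Ee^{l_z}=1$, we have $\mathbb El_z\le0$. The required inequality therefore holds with

$$W=\sup_{z\in U}\Big|\sum_j\big(l_z(Y^j)-\mathbb El_z\big)\Big|.$$

We verify the assumptions of Lemma 2.3. The probabilities in the second line of the definition of $l_z$ have the form $F(z-4h\mathbf 1)$ or $1-F(z+4h\mathbf 1)$. They are bounded away from zero, and for $z,z'\in U$,

$$F(z\pm4h\mathbf 1)-F(z'\pm4h\mathbf 1)=F(z)-F(z')+O(h|z-z'|). \tag{12}$$

In the first line, the two arguments of $\rho$ differ by $O(h)$, and $(\tau^{-1})'=1+O(h)$. Hence

$$|l_z(y)|\le G(y):=C\big(N^{-1/2}+h\,\omega(y)1_{\{\min_i|y_i-b_i|\le5h\}}\big).$$

The Smoothness Condition gives $\mathbb E[\bar G^2e^{3\bar G}]\le C(N^{-1}+h^3)\le C/N$.

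For $\eta\in(0,1)$, divide $U$ into $C\eta^{-m-1}$ cells, on each of which $z$ varies by at most $\eta h$ and $F(z)$ by at most $\eta N^{-1/2}$. Fix a point $z$ in a cell. Call $y$ exceptional if some $y_i-z_i$ is within $\eta h$ of one of the five breakpoints of $\tau^{-1}$, which include $\pm4h$. For other $y$, the region containing $y-z'$ and the Jacobian terms stay constant as $z'$ ranges over the cell. The definition of $\omega$ and (12) then give $|l_z(y)-l_{z'}(y)|\le C\eta G(y)$. On the exceptional set the difference is at most $2G$, and this set contributes at most $C\eta/N$ to $\mathbb EG^2$.

Each cell thus yields a bracket of width $C\sqrt{\eta/N}$. Lemma 2.3, with $\sigma=CN^{-1/2}$ and $\lambda=3$, completes the proof. □

**Proposition 3.5** *For $b\in B$ and $0<\varepsilon\le h/(2\kappa)$ we have $\mathbb P[A(b,\varepsilon)]\le C(\varepsilon/h)^{m-1}$. If $\varepsilon\le N^{-1/2}$, then*

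$$\mathbb P[A(b,\varepsilon)]\le C\varepsilon^mh^{1-m}\sqrt N\,e^{-cN(F(b)-p)^2}.$$

**Proof:** Consider the random sets $U_a=\{z\in U:\mathbf Y-z\in M_a\}$. Lemmas 3.3 and 3.4, integrated over $z\in U$, give

$$\operatorname{vol}(U)\,\mathbb P[A(b,\varepsilon)]\le\mathbb E\Big[e^W\sum_{a\in\mathcal A}\operatorname{vol}(U_a)\Big]. \tag{13}$$

Let $z,z'\in U_a$, and let $w,w'$ minimize $\langle a,\cdot\rangle$ over $\mathcal Z_N\cap Q(z,h)$ and $\mathcal Z_N\cap Q(z',h)$, respectively. Since $|z-z'|\le h/2$ and $\kappa\varepsilon\le h/2$, both minimizers lie in both cubes. Hence $w'$ is also a minimizer for $z$, and $|z-z'|\le2\kappa\varepsilon$. Thus $U_a$ has diameter at most $2\kappa\varepsilon$. The partial derivatives of $F$ are bounded above and away from zero near $B$, so

$$\operatorname{vol}(U_a)\le C\varepsilon^{m-1}\min(\varepsilon,N^{-1/2}),\qquad \operatorname{vol}(U)\ge ch^{m-1}N^{-1/2}.$$

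If $U_a\ne\emptyset$, Lemma 3.2 applies to $w$ and $a$, and gives $|a-\bar u(b)|\le CK(b)h$. At most $CK(b)^{m-1}$ elements of $\mathcal A$ have this property. Let $\Xi$ be the event that some $U_a$ is nonempty. Hölder's inequality, applied to $e^WK(b)^{m-1}1_\Xi$, turns (13) into

$$\mathbb P[A(b,\varepsilon)]\le C(\varepsilon/h)^{m-1}\min(\varepsilon\sqrt N,1)\,\mathbb P[\Xi]^{1/3}.$$

This proves the first assertion.

On $\Xi$, the minimizer $w$ is interior to its cube, so it is a boundary point of $\mathcal Z_N$. If $\varepsilon\le N^{-1/2}$, relation (6) gives $\|\xi\|\ge|F(b)-p|-CN^{-1/2}$. The second assertion follows from (9). □

We can now bound the expected number of locally supported points in any set, however thin. No convexity is needed.

**Theorem 3.6** *Under the Smoothness Condition, every Borel set $O\subset B$ satisfies*

$$\mathbb E\,\#(\mathcal V_N\cap O)\le CN^{(m-1)/3}\int_O\sqrt N\,e^{-cN(F(z)-p)^2}\,dz+\frac1N.$$

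*In particular, $\mathbb E\,\#(\mathcal V_N\cap B)\le CN^{(m-1)/3}$.*

**Proof:** By enlarging $B$ and using outer regularity, we may assume that $O$ is open. By Proposition 2.2, the complement of $\Omega_N$ contributes at most $1/N$.

Consider the cubes $Q(b,\varepsilon)\subset O$ of a grid with mesh $2\varepsilon$. On $\Omega_N$, the finite number $\#(\mathcal V_N\cap O)$ is at most the lower limit, as $\varepsilon\downarrow0$, of the number of these cubes for which $A(b,\varepsilon)$ occurs. Fatou's lemma and Proposition 3.5 give the inequality. Integration with respect to $z_m$ first shows that the integral over $B$ is bounded. □

For the opposite estimate we use curvature.

**Lemma 3.7** *Assume the Curvature Condition. Let $\eta>0$, let $b\in B$ satisfy $F(b)=p$, and put $\Delta(w)=\langle\nabla F(b),w-b\rangle+\xi(b)$. With probability at least $1-\eta$, the following statements hold with constants depending on $\eta$:*

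*(i) $\|\xi\|\le CN^{-1/2}$;*

*(ii) $\Delta(w)\ge c|w-b|_*^2-Ch^2$ for all $w\in\mathcal Z_N$;*

*(iii) $\Delta(w)\le C|w-b|^2+Ch^2$ for all boundary points $w$ of $\mathcal Z_N$ with $|w-b|<1$;*

*(iv) $Q(b,Ch)$ contains an extreme point of $\operatorname{co}\mathcal Z_N$.*

**Proof:** We work on the event of Lemma 2.4 with a large constant $s$, which gives (i).

For $w\in\mathcal Z_N$ we have $F(w)\ge p-\xi(w)$. Thus (7) yields

$$-\xi(w)-C\|\xi\|^2\le p\ln\frac{F(w)}p\le\langle\nabla F(b),w-b\rangle-c|w-b|_*^2.$$

Lemma 2.4 with a small $\theta$ proves (ii).

For $w\notin\mathcal Z_N$ we have $F(w)<p-\xi(w)$. Taylor's formula and Lemma 2.4 give the inequality of (iii) for such $w$. It extends to boundary points by continuity.

By (i), there is a boundary point $w=b+t\mathbf 1$ with $|t|\le CN^{-1/2}$, and $\Delta(w)\le Ch^2$ by (iii). Since $\nabla F(b)>0$, the minimum of $\Delta$ over the polyhedron $\operatorname{co}\mathcal Z_N$ is attained at an extreme point. By (ii), that point lies in $Q(b,Ch)$. □

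**Theorem 3.8** *Assume the Smoothness and Curvature Conditions, and let the interior of $B$ meet $\{F=p\}$. Then the expected number of extreme points of $\operatorname{co}\mathcal Z_N$ in $B$ lies between $cN^{(m-1)/3}$ and $CN^{(m-1)/3}$. The same holds for the locally supported points.*

**Proof:** The upper bounds follow from Theorem 3.6. For the lower bounds, let $C$ be the constant of Lemma 3.7(iv) for $\eta=1/2$. The set $B$ contains $ch^{1-m}$ disjoint cubes $Q(b,Ch)$ with $F(b)=p$. Each contains an extreme point with probability at least $1/2$. □

## 4 The duality gap

From now on we assume the Smoothness and Curvature Conditions, together with the following property of problem (1).

**Regularity Condition.** *There is $x^0\in\mathcal D$ with $F(g(x^0))>p$, and the optimal value of (1) is smaller than $\max_{\mathcal D}f$.*

Put $z^0=g(x^0)$. Let $E$ be the affine hull of $g(\mathcal D)$, and let $r=\dim E$. The condition implies $r\ge1$. If $g$ is affine, then $r\le n$. We denote the optimal values of (2) and of the convex hull problem by $P_N$ and $D_N$.

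Let $\nu(q)$ be the optimal value of (1) at level $q$. It is a nonincreasing concave function of $\ln q$, finite near $q=p$, and equal to $\max_{\mathcal D}f$ for small $q$. Hence there is a closed interval $I$ around $p$, contained in $(0,F(z^0))$, on which its slopes are negative, bounded, and bounded away from zero.

For $q\in I$, let $x_q$ be an optimal solution and put $z_q=g(x_q)$. The multiplier $\lambda_q$ of the constraint $\ln F(g(x))\ge\ln q$ belongs to $[c,C]$, and so $F(z_q)=q$. We take $B$ large enough to contain $g(\mathcal D)$ and all $z$ with $F(z)\in I$ and $\phi(z)>-\infty$. The concavity of $\ln F$ gives

$$F((1-t)z+tz^0)\ge F(z)+ct\qquad\text{for } z\in B,\ F(z)\le\max I,\ t\in[0,1]. \tag{14}$$

Finally,

$$\nu(p+\|\xi\|)\le P_N\le\nu(p-\|\xi\|). \tag{15}$$

By (9), the *sampling error* $|P_N-\nu(p)|$ is therefore $O(N^{-1/2})$ in probability.

**Lemma 4.1** *If $x\in\mathcal D$, $z\le g(x)$ and $F(z)=q\in I$, then*

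$$\nu(q)-f(x)\ge c\big(|g(x)-z|+|z-z_q|^2\big).$$

**Proof:** Put $u_q=\lambda_q\nabla\ln F(z_q)$, so that $u_q\ge c\mathbf 1$. The point $x_q$ maximizes $f+\lambda_q\ln F\circ g$ on $\mathcal D$. Moving from $x_q$ towards $x$ and using the concavity of $f$ and $g$, we obtain

$$\nu(q)-f(x)\ge\langle u_q,g(x)-z_q\rangle=\langle u_q,g(x)-z\rangle+\langle u_q,z-z_q\rangle.$$

The first term is at least $c|g(x)-z|$. The second is at least $c|z-z_q|^2$, by (7) and the boundedness of $B$. □

**Theorem 4.2** *Assume the three conditions.*

*(i) With probability at least $1-N^{-m}$, the segment from any solution $\hat x$ of the convex hull problem to $x^0$ contains a feasible point of (2) with value at least $D_N-C\delta_N$. In particular, $D_N-P_N\le C(\ln N/N)^{2/3}$.*

*(ii) If $r=1$, then $\limsup_{N\to\infty}\mathbb P[D_N-P_N\le\gamma N^{-2/3}]\le C\gamma^{m-1}$ for all $\gamma>0$.*

**Proof:** We work on $\Omega_N$.

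(i) Put $z=g(\hat x)$. Since $z\in\operatorname{co}\mathcal Z_N$, some $w\in\mathcal Z_N$ satisfies $\langle\nabla F(z),w-z\rangle\le0$. By (7), $F(w)\le F(z)-c|w-z|_*^2$. Then (10) gives $F_N(z)\ge p-C\delta_N$.

If $\hat x$ is feasible for (2), we are done. Otherwise $F(z)\le\max I$, and (10) and (14) yield

$$F_N((1-t)z+tz^0)\ge p+ct-Ct^2-C\delta_N.$$

The right hand side is at least $p$ when $t$ is a suitable multiple of $\delta_N$. By the concavity of $f$ and $g$, the point $(1-t)\hat x+tx^0$ has the required properties.

(ii) We may assume that $\gamma$ is small. Since $z^0$ is interior to $\mathcal Z_N$, convex duality provides $u\ge0$ with

$$D_N=\max_{\mathcal D}\big(f+\langle u,g\rangle\big)-\min_{\mathcal Z_N}\langle u,\cdot\rangle.$$

This implies $D_N\ge\max_{\mathcal D}f-C\|u\|_1$. Part (i), relation (15) and the Regularity Condition then give $\|u\|_1\ge c$.

Let $v$ be the value of $g$ at a solution of (2). The formula for $D_N$ shows that $v$ minimizes $\langle u,\cdot\rangle$ over $\mathcal Z_N$ up to an error of $D_N-P_N$. We have $F(v)\ge p-\|\xi\|$. Also $F(v)\le p+\|\xi\|$, because $\nu(F(v))\ge P_N\ge\nu(p+\|\xi\|)$.

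On the line $E$, the concave function $\ln F$ exceeds $\ln p$ at $z^0$. It therefore equals $\ln p$ at no more than two points, with a nonzero derivative at each. By compactness, $v$ is within $C\|\xi\|=o(h)$ of such a point $b\in B$. If $D_N-P_N\le\gamma h^2$, the event $A(b,C\gamma h)$ occurs. The first assertion of Proposition 3.5 completes the proof. □

## 5 The recovered solution

Define

$$L_N=\max\{\phi(v):v\in\mathcal V_N\}.$$

This bounds the value of every solution recovered by (4) from points generated with nonzero multipliers, as in formulas (31)–(33) of [3]. The primal method of [3] restricts (3) to a box. Its lower bounds hold on all of $\mathcal Z_N$, and we take its upper bounds to be fixed and strictly above the maxima of the $g_i$ on $\mathcal D$. For large $N$, every point it generates with $u\neq0$ and $\phi(v)>-\infty$ is then locally supported as well.

**Theorem 5.1** *Assume the three conditions, let $r<m$, and let $\alpha$ be given by (5). Then for all $\gamma>0$,*

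$$\limsup_{N\to\infty}\mathbb P\big[P_N-L_N\le\gamma N^{-\alpha}\big]\le C\gamma^{(2m-r-1)/2}.$$

**Proof:** Put $\Gamma(z)=\nu(F(z))-\phi(z)$, and for small $\ell>0$ let

$$O_\ell=\{z\in B:F(z)\in I,\ \Gamma(z)\le\ell\}.$$

By Lemma 4.1, a point $z\in O_\ell$ with $F(z)=q$ satisfies

$$\operatorname{dist}(z,E)\le C\ell,\qquad|z-z_q|\le C\sqrt\ell.$$

The direction $d=z^0-z_q$ is parallel to $E$. By (14), $\langle\nabla F,d\rangle\ge c$ near $z_q$, uniformly in $q$. Thus the surface $\{F=q\}$ is locally a Lipschitz graph over $d^\perp$. The projection of its part in $O_\ell$ lies in the product of an $(r-1)$-dimensional ball of radius $C\sqrt\ell$ and an $(m-r)$-dimensional ball of radius $C\ell$. This part has area at most $C\ell^{(2m-r-1)/2}$. Theorem 3.6 and the coarea formula give

$$\mathbb P[\mathcal V_N\cap O_\ell\ne\emptyset]\le CN^{(m-1)/3}\ell^{(2m-r-1)/2}+\frac1N. \tag{16}$$

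We next show that on $\Omega_N$ every p-efficient point $v$ with $\phi(v)>-\infty$ satisfies

$$\Gamma(v)\le2(P_N-\phi(v))+C\delta_N. \tag{17}$$

By (6), $q=F(v)$ belongs to $I$. The number $\Gamma=\Gamma(v)$ is nonnegative and bounded by the oscillation of $f$ on $\mathcal D$. Put $t=c_1\Gamma$ and

$$x'=(1-t)x_q+tx^0,\qquad z'=(1-t)z_q+tz^0.$$

For a small constant $c_1$ we have $t\le1$, $g(x')\ge z'$ and $f(x')\ge\phi(v)+\Gamma/2$. Lemma 4.1 gives $|z'-v|^2\le C\Gamma$. From (10) and (14),

$$F_N(z')\ge p+cc_1\Gamma-\theta C\Gamma-C_\theta\delta_N.$$

Fix $\theta$ so small that $\theta C\le cc_1/2$. Then either $\Gamma\le C\delta_N$, or $x'$ is feasible for (2) and $P_N\ge\phi(v)+\Gamma/2$. Since $P_N\ge\phi(v)$ in any case, (17) follows.

If $\Omega_N$ occurs and $P_N-L_N\le\gamma N^{-\alpha}$, then $\mathcal V_N$ meets $O_\ell$ for $\ell=2\gamma N^{-\alpha}+C\delta_N$. We have $\delta_N=o(N^{-\alpha})$ because $r<m$. The assertion follows from (16). □

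By (5), $\alpha<1/2$ exactly when $r\le2m/3$. In this range the loss dominates the sampling error. By (15), the recovered value then also falls short of the optimal value of (1) by at least order $N^{-\alpha}$ in probability.

We now show that the exponent cannot be improved.

**Theorem 5.2** *Assume the Smoothness and Curvature Conditions.*

*(i) For every problem satisfying the Regularity Condition and every $\eta>0$, we have $P_N-L_N\le C_\eta N^{-1/3}$ with probability at least $1-\eta$ for large $N$.*

*(ii) Let $1\le r<m$. There is a probability distribution, independent of $N$, on linear problems with $\dim E=r$ satisfying the Regularity Condition, such that for large $N$*

$$\mathbb P\big[D_N-L_N\le CN^{-\alpha}\big]\ge c.$$

*Here the problem and the scenarios are drawn independently.*

*Both assertions remain true if only extreme points of $\operatorname{co}\mathcal Z_N$ are used in the definition of $L_N$.*

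**Proof:** (i) By (14), there is $t_0>0$ such that $d=z^0-z_p-t_0\mathbf 1$ is orthogonal to $\nabla F(z_p)$. For small $t>0$, the point $z_p+td$ is within $Ct^2$ of a point $b$ with $F(b)=p$. With probability at least $1-\eta$, Lemma 3.7 provides an extreme point $v$ with $|v-b|\le C_\eta h$. For $t=2C_\eta h/t_0$ and large $N$,

$$g((1-t)x_p+tx^0)\ge z_p+td+tt_0\mathbf 1\ge v.$$

Hence $\phi(v)\ge\nu(p)-Ct$. It remains to use (15) and Lemma 3.7(i).

(ii) Let $\pi$ be the orthogonal projection onto $H=\mathbf 1^\perp$. Distances in $H$ will be Euclidean. For $t\in H$, let $\zeta(t)$ be the unique point with $\pi\zeta(t)=t$ and $F(\zeta(t))=p$. The map $\zeta$ is of class $C^2$.

Draw $t$ uniformly from the unit ball of $H$. Independently, draw a uniformly distributed subspace $T\subset H$ of dimension $r-1$. With $b=\zeta(t)$, consider the problem with the data

$$f(x)=-\langle\nabla F(b),x\rangle,\qquad g(x)=b+x,\qquad\mathcal D=\{x\in T+\mathbb R\mathbf 1:|x|\le1\}.$$

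Its optimal value is $0$. The Regularity Condition holds with $x^0=\mathbf 1$, because $f(-\mathbf 1)>0$. Put $\ell=N^{-\alpha}$ and $R=\sqrt\ell$. Then

$$\ell\le h\le R,\qquad R^{r-1}\ell^{m-r}=h^{m-1}.$$

Apply Lemma 3.7(iv), with $\eta=1/2$, at $ch^{1-m}$ fixed points of the frontier $\{F=p\}$. Choose their projections in the ball of radius $1/4$, separated by a large multiple of $h$. With probability at least $1/3$, at least a quarter of these applications succeed. We then obtain an $h$-separated set $\mathcal T$ of at least $ch^{1-m}$ projections of extreme points, contained in the ball of radius $1/2$.

Fix such a sample. Let $J$ count the points $s\in\mathcal T$ with

$$\|s-t\|_2\le R,\qquad\operatorname{dist}(s-t,T)\le\ell.$$

Given $T$, each $s$ is counted with the same probability, which does not depend on $T$ and has order $R^{r-1}\ell^{m-r}=h^{m-1}$. Therefore $\mathbb EJ\ge c$.

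Two points $s\ne s'$ can both be counted only if $\|s-s'\|_2\le2R$ and $\operatorname{dist}(s-s',T)\le2\ell$. For $r\ge2$, the last event has probability at most $C(\ell/\|s-s'\|_2)^{m-r}$. Summing over $s'$ in dyadic shells around $s$ gives at most

$$C\sum_{j\ge0:\ 2^jh\le2R}2^{j(m-1)}\Big(\frac\ell{2^jh}\Big)^{m-r}\le C\frac{R^{r-1}\ell^{m-r}}{h^{m-1}}=C.$$

For $r=1$ we have $T=\{0\}$ and $\ell=h$, so the number of possible $s'$ is bounded. In both cases $\mathbb EJ^2\le C\,\mathbb EJ$, and thus $\mathbb P[J\ge1]\ge(\mathbb EJ)^2/\mathbb EJ^2\ge c$.

Consequently, with joint probability at least some $c_2>0$, there is an extreme point $v$ with $\|\pi v-t\|_2\le R$ and $\operatorname{dist}(\pi v-t,T)\le\ell$. With probability at least $c_2/2$, the event of Lemma 3.7 at $b$, with $\eta=c_2/2$, occurs as well. We work on the intersection.

Part (ii) of that lemma gives $D_N\le\xi(b)+Ch^2$. Part (i) and (6) give $|v-\zeta(\pi v)|\le CN^{-1/2}$, whence $|v-b|\le CR$. Part (iii) then gives

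$$\langle\nabla F(b),v-b\rangle\le-\xi(b)+C\ell.$$

Since $v-b$ is within $\ell$ of $T+\mathbb R\mathbf 1$, there is $x\in\mathcal D$ with $v\le b+x\le v+2\ell\mathbf 1$. Therefore $\phi(v)\ge\xi(b)-C\ell\ge D_N-C\ell$. □

Part (ii) and dominated convergence show that Theorem 5.1 cannot hold for all problems with a sequence of larger order in place of $N^{-\alpha}$. For $r\ge2$ we do not claim that each individual problem attains this order.

## 6 Illustration

Consider a cash matching model in which $Y_t$ is the sum of the first $t$ of $m$ independent normal liabilities with positive variances. By Lemma 2.1, both conditions on the distribution hold.

Suppose first that the only decision is the initial reserve. Then $f(x)=-x$, $g(x)=x\mathbf 1$, and $\mathcal D$ is an interval containing the optimal reserve in its interior. The sampled problem is solved by sorting the numbers $\max_tY_t^j$, and its error is $O(N^{-1/2})$ in probability. The reserve recovered from all supported points is too large by the exact order $N^{-1/3}$ in probability, by Theorems 5.1 and 5.2(i). Accuracy $\varepsilon$ therefore requires order $\varepsilon^{-3}$ scenarios with this recovery, while order $\varepsilon^{-2}$ suffices for the sampled problem itself.

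For $m=10$ dates, a bounded part of the frontier has on average order $N^9$ p-efficient points and order $N^3$ extreme ones. If the cash flows of the admissible portfolios span $r$ dimensions and the Regularity Condition holds, Theorem 5.1 gives the following exponents.

| $r$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| $\alpha$ | $1/3$ | $3/8$ | $3/7$ | $1/2$ | $3/5$ |

In each case the step towards $x^0$ in Theorem 4.2(i) loses only $O((\ln N/N)^{2/3})$ with high probability. These statements are asymptotic, with constants depending on $m$. The numerical instance of [3] has more bonds than dates, so the hypothesis $r<m$ need not hold for it.
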